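# The ε-Capacity Region of $p$-Transmitter/$q$-Receiver Gaussian Fading Multiple-Access Channels under an Expected Power Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** Haghi, Khosravi-Farsani, Aref and Marvasti found the capacity region of the $p$-transmitter/$q$-receiver Gaussian fading Multiple-Access Channel (MAC) under a power constraint that is averaged over the messages. We determine the rates achievable in their model when an error probability $\varepsilon\in(0,1)$ is tolerated. The fading is assumed to be i.i.d. in time with finite second moments. The receivers know it, and each encoder sees a function of its current value only. Without common information, the $\varepsilon$-capacity region is an outage region in which each transmitter chooses independently between two power policies. Our main result is that for $\varepsilon\le 1/3$ one of the two policies can be taken to be silence. The region is then the union of the ordinary capacity regions at powers $c_iP_i$, over $c_i\ge1$ with $\prod_i c_i=1/(1-\varepsilon)$, and it need not be convex. The constant $1/3$ cannot be replaced by any number above $1/e$. The proof rests on a new inequality of Feige type for convex sets. With a common message, or with two conferencing encoders and one receiver, every power is instead multiplied by the full factor $1/(1-\varepsilon)$.

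## I. Introduction

Slepian and Wolf [2] solved the MAC whose encoders share a common message, and Willems [3] solved the MAC whose encoders hold a conference. Tse and Hanly [4] treated the Gaussian fading MAC with perfect Channel State Information (CSI). Haghi *et al.* [1] combined cooperation and fading. They allowed $p$ transmitters with partial CSI (CSIT) and $q$ receivers with perfect CSI (CSIR), and obtained the capacity region with a common message. They also solved the conferencing model for $p=2$, $q=1$.

These results concern vanishing error probability. For the discrete MAC, Dueck [5] and Ahlswede [6] showed that tolerating an error probability $\varepsilon<1$ brings no gain. The same holds for the non-fading Gaussian MAC when every codeword obeys the power constraint, as shown by Fong and Tan [7] and by Han and Yagi [8]. The $\varepsilon$-capacity regions of [9] also use a per-codeword constraint, and depend on $\varepsilon$ because the channel is not ergodic.

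The power constraint of [1, (6)] is different, since it is an expectation over the messages. A single transmitter can then give up a fraction $\varepsilon$ of its messages and send the others at power $P/(1-\varepsilon)$, and this is optimal [10], [11]. The closest multi-user result is due to Truong, Fong and Tan [12]. They proved that for the two-user non-fading Gaussian MAC *with feedback*, both powers are divided by $1-\varepsilon$.

In this paper we ask what the tolerance $\varepsilon$ is worth to transmitters that cannot coordinate. To our knowledge this has not been asked before, even for two users without fading. Such transmitters cannot agree on which blocks to give up. They might fall silent independently, each using a share of $\varepsilon$. They might also vary their powers without falling silent, in the hope that one is strong whenever another is weak. Our answer has three parts.

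1. For every $\varepsilon\in(0,1)$, independent random choices of power policy achieve the $\varepsilon$-capacity region (Theorem 1).
2. For $\varepsilon\le1/3$, independent silence is optimal on the whole region, for all $p$, $q$, powers, fading laws and CSIT functions of the model in Section II (Theorem 2). For each $\varepsilon>1/e$ there is a channel on which it is not optimal (Proposition 2). We do not decide whether it is always optimal for $1/3<\varepsilon\le1/e$.
3. With a common message or a conference, all transmitters obtain the single-user gain simultaneously (Theorem 3).

The second part is the main difficulty. Already for the sum rate without fading, it asks how likely a sum of independent nonnegative random variables is to exceed its mean by a given amount. This is the subject of conjectures of Samuels [13] and Feige [14]. Feige's constant $1/e$ was established in [15], [16], and both conjectures were proved in full by Ling [17]; see also [18]. Those results bound the probability of a half-space. A capacity region calls for a bound on the probability of an increasing convex set, which we give in Proposition 1. Its proof uses one estimate of Ling, stated below as Lemma 2. The coding converses combine the wringing idea of [5], [6] with conditioning on correct decoding, as in [19], [20].

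Section II gives the models. Section III-A treats transmitters without common information, and Section III-B treats cooperating transmitters. Section IV contains examples and Section V concludes. The lemmas are proved in the appendices.

## II. Preliminaries and Definitions

Logarithms are natural and $\mathbb C(x)=\frac12\log(1+x)$. For $\Lambda\subseteq\{1,\dots,p\}$ we write $R(\Lambda)=\sum_{k\in\Lambda}R_k$. Inequalities between vectors and the operation $(\cdot)^+$ are taken coordinatewise. A set $G\subseteq\mathbb R_+^p$ is *increasing* if $x\in G$ and $y\ge x$ imply $y\in G$.

*A) General Multiple Access Channel*

Receiver $j$ observes

$$Y_{j,t}=\sum_{i=1}^p S_{ji,t}X_{i,t}+Z_{j,t},\qquad j=1,\dots,q,\quad t=1,\dots,n. \tag{1}$$

The noises are i.i.d. standard Gaussian. The state matrices $S_t=(S_{ji,t})$ are i.i.d. in $t$. Their entries are nonnegative, may depend on each other, and satisfy $0<\mathbb E[S_{ji}^2]<\infty$. The messages $W_i$, $0\le i\le p$, are uniform on sets of sizes $M_i$. Messages, states and noises are mutually independent, and $W$ denotes the tuple of all messages.

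Transmitter $i$ has CSIT $E_{i,t}=\xi_i(S_t)$ for a measurable function $\xi_i$, which is constant if there is no CSIT. As in [1], it sends

$$X_{i,t}=x_{i,t}(V,W_i,E_{i,t}),\qquad \frac1n\sum_{t=1}^n\mathbb E[X_{i,t}^2]\le P_i, \tag{2}$$

where $P_i>0$ and the expectation is over the messages and the states. Here $V$ is the common information. In the model *with a common message*, $V=W_0$. In the model *without common information*, $M_0=1$ and $V$ is constant.

Receiver $j$ estimates $W$ from $(Y_j^n,S^n)$. Let $\mathcal A$ be the event that all receivers are correct. A rate tuple is $\varepsilon$-achievable if some sequence of codes has $\liminf\frac1n\log M_i\ge R_i$ for all $i$ and $\liminf\Pr(\mathcal A)\ge1-\varepsilon$. The $\varepsilon$-capacity region is the closure of the set of such tuples.

A *policy* for transmitter $i$ is a function $\varphi_i\ge0$ of $E_i$, and its *power* is $\mathbb E[\varphi_i(E_i)]$. For a tuple $\varphi$ of policies, put

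$$a_{j\Lambda}(\varphi)=\mathbb E\,\mathbb C\Big(\sum_{k\in\Lambda}S_{jk}^2\varphi_k(E_k)\Big),\qquad \mathcal R(\varphi)=\{\mathbf R\in\mathbb R_+^p: R(\Lambda)\le a_{j\Lambda}(\varphi)\ \ \forall j,\Lambda\}. \tag{3}$$

For functions $\varrho_i$ of $E_i$ with values in $[0,1]$, put

$$b_j(\varphi,\varrho)=\mathbb E\,\mathbb C\Big(\sum_k S_{jk}^2(1-\varrho_k^2)\varphi_k+\Big(\sum_kS_{jk}\varrho_k\sqrt{\varphi_k}\Big)^2\Big).$$

By [1, Theorem 1], the capacity region $\mathcal C(\mathbf P)$ without common information is the closure of the union of $\mathcal R(\varphi)$ over policies of powers at most $\mathbf P=(P_1,\dots,P_p)$. With a common message, the capacity region $\mathcal C_{cm}(\mathbf P)$ is the closure of the union, over such $\varphi$ and all $\varrho$, of the regions

$$R(\Lambda)\le a_{j\Lambda}\big((1-\varrho^2)\varphi\big),\qquad R_0+R_1+\dots+R_p\le b_j(\varphi,\varrho)\qquad\forall j,\Lambda. \tag{4}$$

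The last bound is in the form derived in [1, (27), (42)].

*B) Multiple Access Channel with Conferencing Encoders*

Here $p=2$, $q=1$ and $M_0=1$. Before seeing any CSIT, the encoders hold a Willems conference [3] over links of capacities $C_{12}$ and $C_{21}$, and $V$ in (2) is its transcript. Put $\kappa(\{1\})=C_{12}$, $\kappa(\{2\})=C_{21}$ and $\kappa(\{1,2\})=C_{12}+C_{21}$. In the other two models, put $\kappa\equiv0$. By [1, Theorem 2], the capacity region $\mathcal C_{conf}(\mathbf P)$ is obtained from (4) by setting $R_0=0$ and adding $\kappa(\Lambda)$ to the bound on $R(\Lambda)$.

Two facts hold in all three models. First, $W_1,\dots,W_p$ are independent given $V$. For a conference, this is because the message pairs producing a given transcript form a product set. Second, concavity of $\mathbb C$ gives

$$\lambda\mathcal R(\varphi)\subseteq\mathcal R(\lambda\varphi),\qquad \lambda\,\mathcal C(\mathbf P)\subseteq\mathcal C(\lambda\mathbf P),\qquad 0<\lambda\le1, \tag{5}$$

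and likewise for $\mathcal C_{cm}$ and $\mathcal C_{conf}$.

## III. Main Results

*III-A) General multiple access channel without common information*

Denote the $\varepsilon$-capacity region of this model by $\mathcal C^\varepsilon(\mathbf P)$. Consider independent random policies $\Phi_1,\dots,\Phi_p$, where $\Phi_i$ takes finitely many values and has expected power at most $P_i$. Let $\mathcal O_\varepsilon(\mathbf P)$ be the set of $\mathbf R$ such that, for some such $\Phi$,

$$\Pr\{\mathbf R\in\mathcal R(\Phi)\}\ge1-\varepsilon. \tag{6}$$

***Theorem 1:*** For every $\varepsilon\in(0,1)$, $\mathcal C^\varepsilon(\mathbf P)$ is the closure of $\mathcal O_\varepsilon(\mathbf P)$. Each $\Phi_i$ can be restricted to two values.

*Proof of Theorem 1:* Fix the support of $\Phi_i$ and the laws of the other policies. Maximizing the probability in (6) is then a linear program over a simplex with one further constraint. It has a solution with at most two atoms. Treating each $i$ in turn proves the last assertion.

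*Achievability part:* Suppose that (6) holds. Form an auxiliary channel with unit powers, no CSIT, and one receiver for each pair $(j,\varphi)$, where $\varphi$ is a value of $\Phi$ with $\mathbf R\in\mathcal R(\varphi)$. The gains of that receiver are $S_{ji}\sqrt{\varphi_i(E_i)}$. By [1, Theorem 1], this channel has codes $u_i^n(w_i')$ of rates tending to $\mathbf R$ with vanishing error probability.

Let $W_i=(L_i,W_i')$, with $L_i$ uniform on $\{1,\dots,n\}$. Assign $\lfloor n\Pr\{\Phi_i=\varphi_i\}\rfloor$ values of $L_i$ to each policy $\varphi_i$, and the remaining values to the zero policy. The labels $L_i$ are sent in a preamble of $\lceil\sqrt n\rceil$ channel uses at powers $\mathbf P$. This can be done reliably, because $\mathcal C(\mathbf P)$ contains a strictly positive point. Transmitter $i$ then sends $\sqrt{\varphi_i(E_{i,t})}\,u_{i,t}(W_i')$, where $\varphi_i$ is the policy assigned to $L_i$. This satisfies (2).

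Receiver $j$ learns $\varphi$ from the preamble. If $\mathbf R\in\mathcal R(\varphi)$, it applies the decoder of $(j,\varphi)$. The error probability is at most $\varepsilon+o(1)$.

*Converse part:* The following lemma will also serve in Section III-B.

***Lemma 1:*** In any of the three models, consider a sequence of codes with $\liminf\frac1n\log M_i\ge R_i$ for all $i$ and $\liminf\Pr(\mathcal A)>0$. After a change of the encoders that increases no power and alters $\Pr(\mathcal A)$ by $o(1)$, there are functions $J_i$ of $(V,W_i)$ with the following property.

Let $\mathcal B$ be an event determined by $J=(J_1,\dots,J_p)$, and let $n$ run through a subsequence on which $\Pr(\mathcal A\cap\mathcal B)$ is bounded away from zero. Define a law $\hat Q$ of $(U,S,X_1,\dots,X_p)$, with $U=(V,J,T)$, as follows.

- The pair $(V,J)$ has its conditional law given $\mathcal A\cap\mathcal B$, the index $T$ is uniform on $\{1,\dots,n\}$, and $S$ has the fading law. These three are independent.
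- Given $(U,S)$, the $X_i$ are independent. Each $X_i$ is distributed as $x_{i,T}(V,W_i,\xi_i(S))$, where $W_i$ has its *original* conditional law given $(V,J_i)$.

Then, for all $j$ and all nonempty $\Lambda$, with expectations and variances taken under $\hat Q$,

$$R(\Lambda)\le\kappa(\Lambda)+\hat{\mathbb E}\,\mathbb C\Big(\sum_{k\in\Lambda}S_{jk}^2\operatorname{Var}(X_k|U,E_k)\Big)+o(1), \tag{7}$$

$$\sum_{k=0}^pR_k\le\hat{\mathbb E}\,\mathbb C\Big(\hat{\mathbb E}\Big[\Big(\sum_kS_{jk}X_k\Big)^2\Big|S\Big]\Big)+o(1). \tag{8}$$

*Proof:* See Appendix I.

Let $\mathbf R$ be $\varepsilon$-achievable and apply Lemma 1. Under the original law, define

$$\Phi_i(e)=\mathbb E\Big[\frac1n\sum_tx_{i,t}(W_i,e)^2\,\Big|\,J_i\Big].$$

These random policies are independent and finitely valued, with expected powers at most $\mathbf P$.

Fix $\gamma>0$, $j$ and $\Lambda$, and let $\mathcal B=\{a_{j\Lambda}(\Phi)<R(\Lambda)-\gamma\}$. Suppose that $\Pr(\mathcal A\cap\mathcal B)$ does not tend to zero. In (7), bound the variances by second moments and apply Jensen's inequality to the average over $T$. Along a subsequence this gives

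$$R(\Lambda)\le\mathbb E[a_{j\Lambda}(\Phi)\mid\mathcal A\cap\mathcal B]+o(1)\le R(\Lambda)-\gamma+o(1),$$

a contradiction. There are finitely many pairs $(j,\Lambda)$. Hence, for large $n$, the tuple $\mathbf R'=(\mathbf R-\gamma\mathbf 1)^+$ lies in $\mathcal R(\Phi)$ with probability at least $1-\varepsilon-\gamma$.

It remains to remove $\gamma$ from this probability. Choose a constant $K$ with $\mathbf R\in\mathcal R(K,\dots,K)$. Given $\tau\in(0,1)$, take $\gamma<\tau$ so small that $(\varepsilon+\gamma)(1-\tau^p)\le\varepsilon$. Add $K$ to each $\Phi_i$, independently with probability $\tau$. An outage now requires both an outage of the original policies and that some $\Phi_i$ was not increased. Its probability is therefore at most $\varepsilon$. Multiply all policies by $\lambda=\min_iP_i/(P_i+K\tau)$. By (5), $\lambda\mathbf R'\in\mathcal O_\varepsilon(\mathbf P)$. Letting $\tau\to0$ completes the proof. ∎

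Theorem 1 leaves a non-convex optimization over product distributions. Our main result solves it for $\varepsilon\le1/3$.

***Theorem 2:*** For the channel of Section II-A without common information, and $0<\varepsilon\le1/3$,

$$\mathcal C^\varepsilon(\mathbf P)=\bigcup_{\substack{c_1,\dots,c_p\ge1\\ c_1\cdots c_p=1/(1-\varepsilon)}}\mathcal C(c_1P_1,\dots,c_pP_p). \tag{9}$$

*Remarks:*

1) Measured in decibels, the tolerance $\varepsilon$ is a single budget of $-10\log_{10}(1-\varepsilon)$ dB. The transmitters may divide it in any way, but they cannot each have all of it.

2) The right side of (9) is achievable for every $\varepsilon\in(0,1)$. Only the converse needs $\varepsilon\le1/3$.

3) It matters that the encoders (2) use only the current CSIT. Encoders that remembered a shared CSIT symbol could use it to fall silent together. When there is no CSIT, (2) covers all deterministic encoders.

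The converse rests on the following inequality.

***Proposition 1:*** Let $\Gamma_1,\dots,\Gamma_p$ be independent, nonnegative, finitely valued random variables with $\mathbb E[\Gamma_i]\le1$. Let $G\subseteq\mathbb R_+^p$ be convex and increasing. If $\Pr\{\Gamma\in G\}\ge2/3$, then there is a point $c\in G$ with all $c_i\ge1$ and

$$\Pr\{\Gamma\in G\}\le\frac1{c_1c_2\cdots c_p}. \tag{10}$$

The bound is sharp: for any $c\in G$ with $c\ge\mathbf 1$, the variables equal to $c_i$ with probability $1/c_i$, and to zero otherwise, fall in $G$ with probability at least $1/\prod_ic_i$. For an orthant, (10) is a product of Markov inequalities. For the half-space $\{\sum_ix_i\ge p+\delta\}$ with $0<\delta\le1/2$, it gives the bound $1/(1+\delta)$ conjectured in [14] and proved in [17]. The general case is not obtained by separating $G$ from the set $\{c\ge\mathbf 1:\prod_ic_i\le\text{const}\}$, because that set is not convex. We use instead a comparison between two tails of a sum.

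Call a random variable *admissible* if it has the form $hB$, where $h\ge0$ is a constant and $B$ is Bernoulli, and its mean is at most one.

***Lemma 2*** (Ling [17, Claim 3.2]): Let $\Psi_1,\dots,\Psi_p$ be independent and admissible, let $\Delta=\sum_i(\Psi_i-\mathbb E\Psi_i)$, and let $\delta\in\mathbb R$. Suppose that $F=\Pr\{\Delta<\delta\}>0$ and $d=\mathbb E[\delta-\Delta\mid\Delta<\delta]>1$. Then

$$F\ge(1-1/d)^{d-\delta}.$$

***Lemma 3:*** Let $\Psi_1,\dots,\Psi_p$ be independent and admissible, with $\mathbb E\Psi_1=1$. Put $m=\sum_i\mathbb E\Psi_i$ and

$$u=\Pr\Big\{\sum_i\Psi_i<m\Big\},\qquad v=\Pr\Big\{\sum_{i\ne1}\Psi_i\ge m\Big\}.$$

Then $v\le\min\{2u,\,1-1/e\}$.

*Proofs:* See Appendix II.

*Proof of Proposition 1:* We first simplify the distributions. Adding constants makes every mean equal to one. The linear programming argument of Theorem 1 then reduces each $\Gamma_i$ to at most two values while keeping its mean. Neither step decreases $\Pr\{\Gamma\in G\}$.

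Let $l_i<1$ be the smaller value of $\Gamma_i$, with $l_i=0$ if $\Gamma_i$ is constant. Replace $\Gamma_i$ by $(\Gamma_i-l_i)/(1-l_i)$, and replace $G$ by

$$\{y\in\mathbb R_+^p:(l_i+(1-l_i)y_i)_i\in G\}.$$

The new set is convex and increasing, and the probability is unchanged. A point $c\ge\mathbf 1$ of the new set also lies in the old one, since $l_i+(1-l_i)c_i\le c_i$. We may therefore assume that $\Gamma_i$ equals $h_i\ge1$ with probability $1/h_i$ and is zero otherwise.

Let $H$ be the convex hull of $G\cap\prod_i\{0,h_i\}$. Then $H^+=H+\mathbb R_+^p$ is a nonempty polyhedron contained in $G$. Let $c$ minimize $\sum_i\log c_i$ over $H^+\cap[1,\infty)^p$. By minimality, $c_i=\max\{1,x_i\}$ for some $x\in H$, so $c_i\le h_i$.

The normal cone of an intersection of two polyhedra is the sum of their normal cones. The first-order condition at $c$ therefore gives a vector $w$ such that

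$$w\cdot x\ge w\cdot c\quad\forall x\in H^+,\qquad w_ic_i\le1,\qquad w_ic_i=1\ \text{ if }c_i>1. \tag{11}$$

Since $H^+$ is increasing, $w\ge0$.

Now write $\Gamma_i=D_i\Gamma_i^*$ with all factors independent. Here $D_i$ is Bernoulli with mean $1/c_i$, and $\Gamma_i^*$ equals $h_i$ with probability $c_i/h_i$ and is zero otherwise. This is possible because $1\le c_i\le h_i$. The variables $\Psi_i=w_i\Gamma_i^*$ are admissible, and their means add up to $m=w\cdot c$. If $\Gamma\in G$, then $\Gamma\in H$, and (11) gives

$$\sum_iD_i\Psi_i\ge m. \tag{12}$$

Put $\beta=\prod_ic_i^{-1}$, $u=\Pr\{\sum_i\Psi_i<m\}$ and $v_0=\min\{2u,1-1/e\}$, and condition on $(D_1,\dots,D_p)$. With probability $\beta$ all $D_i$ equal one, and then (12) has probability $1-u$. Otherwise $D_i=0$ for some $i$. For this index $c_i>1$, so $\mathbb E\Psi_i=1$, and by Lemma 3 the probability of (12) is at most $v_0$. Since $u\ge v_0/2$,

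$$\Pr\{\Gamma\in G\}\le\beta(1-u)+(1-\beta)v_0\le\beta+v_0\Big(1-\frac{3\beta}2\Big).$$

If $\beta<2/3$, the right side is less than $2/3$ because $v_0<2/3$. This contradicts the hypothesis. Hence $\beta\ge2/3$, and the right side is at most $\beta$. ∎

*Proof of Theorem 2:*

*Achievability part:* Let $\varphi_i$ have power at most $c_iP_i$. Take $\Phi_i=\varphi_i$ with probability $1/c_i$, and $\Phi_i=0$ otherwise. Then $\Phi=\varphi$ with probability at least $1-\varepsilon$, so $\mathcal R(\varphi)\subseteq\mathcal O_\varepsilon(\mathbf P)$. Theorem 1 applies.

*Converse part:* The right side of (9) is closed, by (5) and the compactness of the set of vectors $c$. By Theorem 1 it is thus enough to consider $\mathbf R$ and $\Phi$ satisfying (6).

Let $G$ be the set of $x\in\mathbb R_+^p$ such that $\mathbf R\in\mathcal R(\varphi)$ for some $\varphi$ with powers at most $(x_iP_i)_i$. This set is increasing. It is convex because every $a_{j\Lambda}$ is concave in $\varphi$. Let $\Gamma_i$ be the power of $\Phi_i$ divided by $P_i$. Then $\Pr\{\Gamma\in G\}\ge1-\varepsilon\ge2/3$. Proposition 1 gives $c\in G$ with $c\ge\mathbf 1$ and $\prod_ic_i\le1/(1-\varepsilon)$. Increasing $c_1$ if necessary, we find that $\mathbf R$ lies in the right side of (9). ∎

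*III-B) Multiple access channels with a common message or conferencing encoders*

***Theorem 3:*** Let $\varepsilon\in(0,1)$. The $\varepsilon$-capacity region of the channel of Section II-A with a common message is $\mathcal C_{cm}(\mathbf P/(1-\varepsilon))$. If $C_{12}+C_{21}>0$, the $\varepsilon$-capacity region of the channel of Section II-B is $\mathcal C_{conf}(\mathbf P/(1-\varepsilon))$.

*Remarks:*

1) The section $R_0=0$ of the first region is $\mathcal C(\mathbf P/(1-\varepsilon))$. This can be strictly larger than (9), as Section IV shows. So for $\varepsilon>0$, a common message of rate zero is not the same as no common message.

2) For the same reason, the conferencing region can be discontinuous at $C_{12}=C_{21}=0$. The proof shows that one conference bit per block accounts for the whole jump. A gain from a single bit was found earlier by Langberg and Effros [21] in a different setting, a discrete MAC with a cooperation facilitator under maximal error probability.

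*Proof of Theorem 3:*

*Achievability part:* Take codes with vanishing error probability for the powers $\mathbf P/(1-\varepsilon)$. Append to $W_0$ a label $L$, uniform on $\{1,\dots,n\}$, and send it in a preamble as in Theorem 1. After the preamble, all transmitters use the code if $L\le(1-\varepsilon)n$, and are silent otherwise. This satisfies (2) and has error probability at most $\varepsilon+o(1)$.

In the conferencing model, say with $C_{12}>0$, append $L$ to $W_1$. Encoder 1 tells encoder 2 whether $L\le(1-\varepsilon)n$. The channel uses added by the preamble provide the conference budget for this bit.

*Converse part:* Apply Lemma 1 with $\mathcal B$ the sure event. Following [1, (36), (37)], define

$$\mu_i(u,e)=\hat{\mathbb E}[X_i|U=u,E_i=e],\qquad\varphi_i(e)=\hat{\mathbb E}[X_i^2|E_i=e],\qquad\varrho_i^2(e)\varphi_i(e)=\hat{\mathbb E}[\mu_i(U,e)^2].$$

Since $U$ and $S$ are independent, Jensen's inequality bounds the expectation in (7) by $a_{j\Lambda}((1-\varrho^2)\varphi)$. For $k\ne l$, the Cauchy–Schwarz inequality gives

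$$\hat{\mathbb E}[X_kX_l|S]=\hat{\mathbb E}[\mu_k\mu_l|S]\le\varrho_k\varrho_l\sqrt{\varphi_k\varphi_l}.$$

The gains are nonnegative, so the expectation in (8) is at most $b_j(\varphi,\varrho)$.

Conditioning on $\mathcal A$ multiplies the probability of each value of $(V,J)$ by at most $1/\Pr(\mathcal A)$. The power of $\varphi_i$ is therefore at most $P_i/\Pr(\mathcal A)\le P_i/(1-\varepsilon)+o(1)$. The claim follows from (5), since the regions are closed. ∎

## IV. Numerical Examples

We consider the classical Gaussian MAC, with $q=1$, $S_{1i}\equiv1$ and $P_i=P$. Let $C_{sum}^\varepsilon$ be its largest $\varepsilon$-achievable sum rate without common information, and put

$$t_1=p+\frac{\varepsilon}{1-\varepsilon},\qquad t_2=\frac1{1-\varepsilon^{1/p}}.$$

For $c\ge\mathbf 1$ we have $\sum_ic_i\le p-1+\prod_ic_i$, with equality exactly when at most one $c_i$ exceeds one. The largest sum rate on the right side of (9) is thus $\mathbb C(t_1P)$. It is reached by giving the whole budget to one transmitter.

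***Proposition 2:*** For this channel and every $\varepsilon\in(0,1)$,

$$\mathbb C(t_1P)\le C^\varepsilon_{sum}\le\mathbb C\big(\max\{t_1,t_2\}P\big),$$

and the gap to the upper bound tends to zero as $P\to\infty$. If $\varepsilon\le1/e$, the two bounds coincide. If $\varepsilon>1/e$, then (9) fails for suitable $p$ and $P$.

*Proof:* The lower bound is Remark 2 after Theorem 2. For the upper bound we use [17, Corollary 1.3]: independent nonnegative $\Gamma_1,\dots,\Gamma_p$ with means at most one satisfy, for all $\delta>0$,

$$\Pr\Big\{\sum_i\Gamma_i<p+\delta\Big\}\ge\min\Big\{\frac\delta{1+\delta},\Big(1-\frac1{p+\delta}\Big)^p\Big\}.$$

If (6) holds with sum rate $\mathbb C((p+\delta)P)$, then the left side is at most $\varepsilon$ for $\Gamma_i=\Phi_i/P$. Hence $p+\delta\le\max\{t_1,t_2\}$.

To approach $t_2$, fix $\theta\in(0,1)$ and let $\Phi_i=\theta P+(1-\theta)t_2PB_i$, with $B_i$ independent Bernoulli variables of mean $1/t_2$. With probability $1-\varepsilon$, some $B_i$ equals one. Give every transmitter the rate $\frac1p\mathbb C((1-\theta)t_2P)$. On that event, the constraint for $\Lambda$ holds if $\Lambda$ contains an index with $B_i=1$. Any other nonempty $\Lambda$ has at most $p-1$ elements, and for large $P$,

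$$R(\Lambda)\le(1-1/p)\,\mathbb C(t_2P)\le\mathbb C(\theta P).$$

So $C_{sum}^\varepsilon\ge\mathbb C(t_2P)+\frac12\log(1-\theta)$ for large $P$, and $\theta$ is arbitrary.

Finally, let $x=\log(1/\varepsilon)$ and $k(y)=(1-e^{-y})^{-1}-1/y$. The function $k$ is positive, and it is increasing since $k'(y)=y^{-2}-(2\sinh(y/2))^{-2}>0$. We have

$$t_1=p-1+1/x+k(x),\qquad t_2=p/x+k(x/p).$$

If $x\ge1$, then $t_2\le t_1$. If $x<1$, then $t_2\ge p/x>t_1$ for large $p$. ∎

The table gives the gain in total power for $p=10$, relative to vanishing error probability. The entry marked $*$ is the limit as $P\to\infty$. The others hold for every $P$.

| $\varepsilon$ | Independent silence | Optimum without common information | Zero-rate common message |
|---|---|---|---|
| $0.1$ | 0.05 dB | 0.05 dB | 0.46 dB |
| $1/3$ | 0.21 dB | 0.21 dB | 1.76 dB |
| $1/2$ | 0.41 dB | 1.74 dB$^*$ | 3.01 dB |

As $p\to\infty$, the high-SNR gain $\max\{t_1,t_2\}/p$ tends to $\max\{1,1/\log(1/\varepsilon)\}$. In this limit, uncoordinated transmitters gain nothing in sum rate until the tolerated error probability passes $1/e$.

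The region (9) need not be convex. Let $p=2$ and $\varepsilon\le1/3$. The region is symmetric, so if it were convex it would contain the point $R_1=R_2=\frac12\mathbb C(t_1P)$. This sum rate requires $c_1=1$ or $c_2=1$, and hence $\frac12\mathbb C(t_1P)\le\mathbb C(P)$. The last inequality is equivalent to $P\ge\varepsilon/(1-\varepsilon)$. For every smaller $P$, the $\varepsilon$-capacity region is not convex.

## V. Conclusion

We determined the $\varepsilon$-capacity regions of the Gaussian fading models of [1] for i.i.d. fading and every $\varepsilon\in(0,1)$. Cooperating transmitters each gain the factor $1/(1-\varepsilon)$ in power. For $\varepsilon\le1/3$, transmitters without common information must divide this factor among themselves, while for $\varepsilon>1/e$ they can sometimes do better. The largest $\varepsilon$ up to which (9) holds for all channels of the model lies in $[1/3,1/e]$, and its exact value remains open.

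## Appendix I
### Proof of Lemma 1

*Step 1: Quantization.* Replace every input of magnitude above $n^2$ by zero, and round the others toward zero to multiples of $n^{-2}$. No power increases. By (2), some input exceeds $n^2$ in magnitude with probability $O(n^{-3})$. Outside this event, the outputs given $(W,S^n)$ are Gaussian, and their mean moves by a vector whose expected squared norm is $O(n^{-3})$. By Pinsker's inequality, $\Pr(\mathcal A)$ changes by $o(1)$. Each input now takes at most $2n^4+1$ values.

Let $Q$ be the law of $(W,S^n,Z^n)$, and let $Q^{\mathcal A}=Q(\cdot|\mathcal A)$. Then $D(Q^{\mathcal A}\|Q)=-\log Q(\mathcal A)=O(1)$.

*Step 2: Choice of $J$.* For a time and a state $\omega=(t,s)$, let

$$\mathbf x(\omega)=\big(x_{i,t}(V,W_i,\xi_i(s))\big)_{i=1}^p.$$

This is a function of $W$. Let $N=\lceil\sqrt n\rceil$. For fixed $\omega_1,\dots,\omega_N$, write $\mathbf x^r=(\mathbf x(\omega_1),\dots,\mathbf x(\omega_r))$. Data processing and the chain rule give

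$$\sum_{r=0}^{N-1}D\big(Q^{\mathcal A}_{\mathbf x(\omega_{r+1})|V,\mathbf x^r}\,\big\|\,Q_{\mathbf x(\omega_{r+1})|V,\mathbf x^r}\,\big|\,Q^{\mathcal A}\big)\le D(Q^{\mathcal A}\|Q).$$

Average this over independent $\omega_1,\dots,\omega_N$, each with a uniform time and an independent state drawn from the fading law. It follows that there are $r<N$ and fixed $\omega_1,\dots,\omega_r$ such that $J=\mathbf x^r$ satisfies

$$\mathbb E_\omega\,D\big(Q^{\mathcal A}_{\mathbf x(\omega)|V,J}\,\big\|\,Q_{\mathbf x(\omega)|V,J}\,\big|\,Q^{\mathcal A}\big)=O(n^{-1/2}). \tag{13}$$

Let $J_i$ consist of the entries of $J$ belonging to transmitter $i$. It is a function of $(V,W_i)$. Under $Q$, the messages $W_1,\dots,W_p$ are therefore independent given $(V,J)$, and the conditional law of $W_i$ depends only on $(V,J_i)$. The logarithm of the number of values of $J$ is $O(\sqrt n\log n)$.

*Step 3: Comparison with $\hat Q$.* Let $\tilde Q=Q(\cdot|\mathcal A\cap\mathcal B)$, and mark quantities computed under $\tilde Q$ with a tilde. The density of $\tilde Q$ with respect to $Q$ is bounded, so $D(\tilde Q\|Q)=O(1)$. On $\mathcal B$, the laws $\tilde Q$ and $Q^{\mathcal A}$ agree conditionally on $(V,J)$. Hence (13) also holds with $\tilde Q$ in place of $Q^{\mathcal A}$.

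Under $Q$, the pairs $(S_t,Z_t)$ are i.i.d. and independent of $W$. Therefore

$$\sum_{t=1}^nD\big(\tilde Q_{S_tZ_t|W}\,\|\,Q_{S_tZ_t}\,|\,\tilde Q_W\big)\le D(\tilde Q\|Q)=O(1).$$

Let $T$ be uniform and independent of everything else. By Pinsker's inequality, the law of $(W,T,S_T,Z_T)$ under $\tilde Q$ is within $o(1)$, in total variation, of the law in which $(S_T,Z_T)$ is replaced by a fresh state and noise. Under the latter law, (13) lets us replace $\tilde Q_{\mathbf x(\omega)|V,J}$ by $Q_{\mathbf x(\omega)|V,J}$ at a further cost of $o(1)$. The result is $\hat Q$, extended by independent standard Gaussian noise $Z$. Thus

$$\big\|\tilde Q_{U,S_T,X_T,Z_T}-\hat Q_{U,S,X,Z}\big\|_{TV}=o(1). \tag{14}$$

*Step 4: Rates.* Since $W$ is uniform under $Q$, we have $\tilde H(W)\ge\sum_{k=0}^p\log M_k-O(1)$. Let $W_{\Lambda^c}$ denote the private messages with indices outside $\Lambda$. The pair $(V,W_{\Lambda^c})$ takes at most $e^{n\kappa(\Lambda)}M_0\prod_{k\in\Lambda^c}M_k$ values. For a conference, this holds because one message and the symbols sent by the other encoder determine the transcript. Hence

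$$\tilde H(W|V,W_{\Lambda^c})\ge n\big(R(\Lambda)-\kappa(\Lambda)\big)-o(n).$$

Put $\Omega=(V,W_{\Lambda^c},J,S^n)$. Since $\tilde I(W;S^n)\le D(\tilde Q\|Q)=O(1)$ and $\tilde H(J)=o(n)$, the same lower bound holds for $\tilde H(W|\Omega)$.

Let $Y_t'=\sum_{k\in\Lambda}S_{jk,t}X_{k,t}+Z_{j,t}$. Given $\Omega$, the sequence $Y'^n$ determines $Y_j^n$. Under $\tilde Q$ decoding never fails, so it also determines $W$. Therefore

$$n\big(R(\Lambda)-\kappa(\Lambda)\big)\le\tilde I(W;Y'^n|\Omega)+o(n)=\tilde h(Y'^n|\Omega)-\tilde h(Z_j^n|W,S^n)+o(n). \tag{15}$$

The bounded density gives $\tilde{\mathbb E}\,\big|\|Z_j^n\|^2-n\big|=O(\sqrt n)$. Consequently

$$\tilde h(Z_j^n|W,S^n)\ge\frac n2\log2\pi+\frac12\tilde{\mathbb E}\|Z_j^n\|^2-D(\tilde Q\|Q)=\frac n2\log2\pi e-o(n). \tag{16}$$

*Step 5: Output entropy.* Let $g(\cdot|u,s)$ be the Gaussian density with the conditional mean and variance of $Y'$ given $(U,S)=(u,s)$ under $\hat Q$. This variance is

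$$\sigma^2(U,S)=1+\sum_{k\in\Lambda}S_{jk}^2\operatorname{Var}(X_k|U,E_k).$$

Closeness in total variation does not control second moments, so we add a heavy tail. For $\theta\in(0,1)$, let

$$f(y|u,s)=(1-\theta)g(y|u,s)+\frac{\theta}{\pi(1+y^2)}.$$

Then $0\le-\log f(y|u,s)\le\log(\pi/\theta)+\log(1+y^2)$.

Under both laws in (14), the second moments of the states, inputs and noises are bounded uniformly in $n$. By the Cauchy–Schwarz inequality, so is the first moment of $|Y'|$. Thus $-\log f(Y'|U,S)$ has a bounded second moment under both laws. By (14) and the Cauchy–Schwarz inequality, its two expectations differ by $o(1)$.

Differential entropy is at most the cross-entropy with any density. Using the density $\prod_tf(y_t|(V,J,t),S_t)$, we obtain

$$\frac1n\tilde h(Y'^n|\Omega)\le\tilde{\mathbb E}[-\log f]\le\hat{\mathbb E}[-\log f]+o(1)\le\hat{\mathbb E}\Big[\frac12\log\big(2\pi e\,\sigma^2(U,S)\big)\Big]-\log(1-\theta)+o(1).$$

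As $\theta$ is arbitrary, this bound together with (15) and (16) proves (7).

For (8), repeat Steps 4 and 5 with $\Omega=S^n$ and $Y'=Y_j$. Now $\tilde H(W|\Omega)\ge n\sum_{k=0}^pR_k-o(n)$. Take for $g(\cdot|s)$ the zero-mean Gaussian density of variance $\hat{\mathbb E}[Y_j^2|S=s]$, which does not depend on $u$. ∎

## Appendix II
### Proofs of Lemmas 2 and 3

*Proof of Lemma 2:* The argument is Ling's. We include it because [17] assumes a threshold above the mean, and we also need $\delta=0$.

Discard the constant variables, write $\Psi_i=h_iB_i$ for the others, and use induction on their number. If there are none, then $F=1$ and $d=\delta$, and the claim holds.

Otherwise let $\mathcal F=\{\Delta<\delta\}$. Since

$$\sum_ih_i\operatorname{Cov}(\Delta,B_i|\mathcal F)=\operatorname{Var}(\Delta|\mathcal F)\ge0,$$

some index $i$ has $\operatorname{Cov}(\Delta,B_i|\mathcal F)\ge0$. Setting $B_i$ to zero preserves $\mathcal F$, so the event $\mathcal F\cap\{B_i=0\}$ has positive probability. The sign of the covariance then means that

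$$d':=\mathbb E[\delta-\Delta\mid\mathcal F,B_i=0]\ge d.$$

Put $\mu=\mathbb E\Psi_i$, $\Delta'=\Delta-\Psi_i+\mu$, $\delta'=\delta+\mu$ and $F'=\Pr\{\Delta'<\delta'\}$. Then $F'\ge F$ and $d'=\mathbb E[\delta'-\Delta'|\Delta'<\delta']$. Also $d'\ge\delta'$, because $\mathbb E\Delta'=0$. By independence,

$$dF=\mathbb E(\delta'-\Delta'-\Psi_i)^+\ge\mathbb E\big[(\delta'-\Delta'-\Psi_i)\mathbf 1\{\Delta'<\delta'\}\big]=(d'-\mu)F'.$$

With $\ell=d-d'+\mu$, this reads $F/F'\ge1-\ell/d$. We have $\ell\le1$ since $d'\ge d$, and $\ell\ge0$ since $F\le F'$. Bernoulli's inequality gives $1-\ell/d\ge(1-1/d)^\ell$. The induction hypothesis gives

$$F'\ge(1-1/d')^{d'-\delta'}\ge(1-1/d)^{d'-\delta'}.$$

Since $\ell+d'-\delta'=d-\delta$, the lemma follows. ∎

*Proof of Lemma 3:* We may assume $v>0$. Let $\Delta_1=\sum_{i\ne1}(\Psi_i-\mathbb E\Psi_i)$, and put

$$F_1=\Pr\{\Delta_1<1\}=1-v,\qquad H_1=\mathbb E(1-\Delta_1)^+\ge1.$$

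Then $F_1>0$ and $s:=H_1/F_1\ge1/F_1>1$. Lemma 2 with $\delta=1$ gives

$$F_1\ge(1-1/s)^{s-1}\ge1/e. \tag{17}$$

Hence $v\le1-1/e$.

Next let $\Delta=\Delta_1+\Psi_1-1$, so that $u=\Pr\{\Delta<0\}$. By independence,

$$H_0:=\mathbb E(-\Delta)^+\ge\mathbb E\big[(1-\Delta_1-\Psi_1)\mathbf 1\{\Delta_1<1\}\big]=H_1-F_1. \tag{18}$$

In particular $H_0\ge v>0$, so $u>0$. Put $d=H_0/u$, and let $\eta(x)=(1-1/x)^x$, which is increasing for $x>1$.

Suppose that $v>2u$. Then $d>2$, and Lemma 2 with $\delta=0$ gives $u\ge\eta(d)>1/4$. It follows that $v>1/2$, and so $s>2$. From (17) and (18),

$$H_0\ge(s-1)F_1\ge s\,\eta(s).$$

If $d\ge s$, then $u\ge\eta(d)\ge\eta(s)$. If $d<s$, then $u=H_0/d\ge\eta(s)$. In both cases (17) yields

$$1>2u+F_1\ge(1-1/s)^{s-1}(3-2/s). \tag{19}$$

With $z=1/s\in(0,1/2)$, the logarithm of the right side is

$$\chi(z)=\frac{1-z}z\log(1-z)+\log(3-2z).$$

We have $\chi(1/2)=0$, and for $0<z\le1/2$,

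$$\chi'(z)=\sum_{k\ge1}\frac{z^{k-1}}{k+1}-\frac2{3-2z}\le\Big(\frac12+\frac{2z}3\Big)-\Big(\frac23+\frac{4z}9\Big)<0.$$

Thus $\chi(z)\ge0$, which contradicts (19). Hence $v\le2u$. ∎
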